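\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ropt}{{\sf R}^o}
\newcommand{\G}{{\sf G}}
\newcommand{\Neff}{N_{\sf eff}}
\newcommand{\Nmax}{N_{\sf max}}
\newcommand{\roff}{\rho^{\sf off}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eo}{\mathcal{E}}
\newcommand{\ft}{\widetilde{\bm f}}
\newcommand{\Rt}{\widetilde{\bm R}}
\newcommand{\mut}{\widetilde{\bm\mu}}
\newcommand{\hti}{\widetilde{\bm h}}
\newcommand{\gti}{\widetilde{\bm\gamma}}
\newcommand{\PN}{\bm P_N}
\allowdisplaybreaks

\begin{document}

\title{Consistency of Social Machine Learning:\\ Exact Complexity Threshold and Optimal Training Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
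\maketitle

\begin{abstract}
In social machine learning (SML), agents train classifiers on private data and then cooperate over a graph to label a stream of observations. Existing results guarantee consistent learning when the Rademacher complexity $\rho$ of the network is a small fraction of the gap $\G=\log2-\ropt$ between the logistic risk of guessing and the target risk. They require training sets of size proportional to $1/\G^2$. This work determines the exact complexity threshold. For the same strategy and model, consistency holds with exponentially high probability whenever $\log(1+e^{-4\rho})>\ropt$, and it can fail with probability tending to one when the inequality is reversed. The new exponent always exceeds the known one, and a converse shows that its order cannot be improved in general. For classes that are closed under shrinking, such as norm-constrained linear models and neural networks, we obtain an exponent linear in $\G$. For parametric classes this lowers the sample complexity from $1/\G^2$ to $1/\G$, up to a logarithm in the case of neural networks. A simple variant of the strategy achieves the linear exponent for arbitrary classes, with no bound on the logits. All exponents gain a factor $K$ when $K$ equally influential agents hold independent training sets of equal size. For sparse linear models, the resulting sample complexity is optimal up to constants among all procedures, including centralized ones.
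\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ocial} learning lets a network of agents identify a common hidden state from private streams of observations, while each agent exchanges beliefs only with its neighbors~\cite{nedic,lalitha,book}. The classical strategies presuppose that the likelihoods of the observations are known. Bordignon, Vlaski, Matta and Sayed~\cite{bvms,early} replaced this knowledge with a \emph{training phase}. In their Social Machine Learning (SML) strategy, each agent fits a logit model to its own labeled examples and subtracts the training mean. The resulting statistic drives the social learning recursion in the \emph{prediction phase}. Their main result~\cite[Thm.~1]{bvms} states that, if $\rho<\Eo$, the trained network is consistent with probability
\begin{equation}
P_c\geq 1-2\exp\left\{-\frac{8\Nmax}{\alpha^2\beta^2}(\Eo-\rho)^2\right\}.\label{eq:old}
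\end{equation}
Here $\Nmax$ is the largest training-set size, $\alpha\geq1$ measures the imbalance among these sizes, $\beta$ bounds the logits, and $\rho$ is the network Rademacher complexity. The threshold $\Eo$ is a function of the target risk $\ropt$. It is at most $\G/8$, where $\G=\log2-\ropt$ is the \emph{risk gap}.

Hu, Bordignon, Kayaalp and Sayed~\cite{hu1} extended this theorem to convex Lipschitz losses and to a prescribed decision margin. Hu, Kayaalp and Sayed~\cite[Prop.~2]{hu2} further allowed inexact minimization, which gives the most general version known to us. Both extensions retain the form \eqref{eq:old}, and they leave three questions open. First, it is not known how much complexity the strategy actually tolerates. Second, the exponent is quadratic in $\G$, which is costly when the observations are weakly informative, that is, when aggregation over space and time is most needed. Third, the exponent does not grow with the number of agents.

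In this work we answer these questions. Theorem~\ref{th:main} concerns the unchanged strategy and model. It replaces $\rho<\Eo$ by $\log(1+e^{-4\rho})>\ropt$, and it improves the dependence of the exponent on $\alpha$ and on large $\beta$ from inverse quadratic to inverse linear. Theorem~\ref{th:conv} shows that this threshold is exact, and that the order of the exponent is the best possible for general classes. Theorems~\ref{th:fast} and~\ref{th:free} give exponents \emph{linear} in $\G$. The former applies to the unchanged strategy with star-shaped classes, and the latter to a modified strategy with arbitrary classes. Theorem~\ref{th:minimax} shows that no procedure can improve on the resulting sample complexity in general. The guarantees include a margin and an optimization tolerance, and Appendix~\ref{ap:compare} compares them with those of~\cite{bvms,hu1,hu2}.

The analysis starts from an identity that links the margin of the centered classifier directly to its \emph{empirical} fit (Lemma~\ref{lem:id}). The other tools have known origins. Fast rates through localization and variance bounds are developed in~\cite{bbm,bjm}. The offset complexity and its symmetrization come from~\cite{lrs}, and exponential tails for offset processes were studied in~\cite{krv}. Our concentration lemma is an instance of the infimum-convolution method of~\cite{maurey,talagrand,samson}.

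\emph{Notation:} Random variables are written in boldface, and a tilde marks quantities from the training phase. Logarithms are natural, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The $\bm r_n$ are independent uniform signs, independent of the data. All suprema are assumed measurable. The logistic loss is $\phi(x)\triangleq\log(1+e^{-x})$.

\section{Background}
\subsection{Inference Problem}
There are $K$ agents and an unknown state $\gamma_0\in\Gamma=\{-1,+1\}$. At time $i$, agent $k$ receives a feature $\bm h_{k,i}\in\mathcal H_k$ drawn from an unknown likelihood $L_k(\cdot|\gamma_0)$. The features are i.i.d.\ over time and may be dependent across agents. Expectation under $L_k(\cdot|\gamma)$ is denoted by $\E_{L_k(\gamma)}$.

\subsection{Social Learning}
The agents interact through a primitive left-stochastic matrix $[a_{\ell k}]$. Its Perron eigenvector $\pi$ has positive entries that sum to one. Given bounded statistics $c_k:\mathcal H_k\to\mathbb R$, agent $k$ decides according to the sign of
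\begin{equation}
\bm\lambda_{k,i}=\sum_{\ell=1}^Ka_{\ell k}\big(\bm\lambda_{\ell,i-1}+c_\ell(\bm h_{\ell,i})\big).\label{eq:rec}
\end{equation}
It is known~\cite{lalitha,bvms} that, for every $k$,
\begin{equation}
\frac{\bm\lambda_{k,i}}{i}\xrightarrow{\ \rm a.s.\ }\sum_{\ell=1}^K\pi_\ell\,\E_{L_\ell(\gamma_0)}c_\ell .\label{eq:limit}
\end{equation}
All agents therefore learn the truth if this limit has the sign of $\gamma_0$.

\section{Social Machine Learning}
\subsection{Training Phase}
Agent $k$ holds $N_k$ i.i.d.\ examples $(\hti_{k,n},\gti_{k,n})$, independent of the prediction data. Each label is uniform on $\Gamma$ and, given the label $\gamma$, the feature has law $L_k(\cdot|\gamma)$. For a function $f$ in the agent's class $\F_k$, the expected and empirical risks are
\begin{equation}
R_k(f)=\E\,\phi\big(\gti_{k,1}f(\hti_{k,1})\big),\qquad
\Rt_k(f)=\frac1{N_k}\sum_{n=1}^{N_k}\phi\big(\gti_{k,n}f(\hti_{k,n})\big).
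\end{equation}
The trained model is any $\ft_k\in\F_k$ with $\Rt_k(\ft_k)\leq\inf_{f\in\F_k}\Rt_k(f)+\zeta_k$, where $\zeta_k\geq0$ is a deterministic tolerance. We set
\begin{equation}
\ropt_k\triangleq\inf_{f\in\F_k}R_k(f),\qquad \ropt\triangleq\sum_k\pi_k\ropt_k,\qquad \G\triangleq\log2-\ropt,\qquad \zeta\triangleq\sum_k\pi_k\zeta_k .
\end{equation}

\subsection{Prediction Phase}
Let $\mut_k(f)\triangleq N_k^{-1}\sum_nf(\hti_{k,n})$ be the training mean. The SML strategy runs \eqref{eq:rec} with $c_k=\ft_k-\mut_k(\ft_k)$. Define the individual and network \emph{margins} under state $\gamma_0$ as
\begin{equation}
\bm m_k^{\gamma_0}(f)\triangleq\gamma_0\big(\E_{L_k(\gamma_0)}f-\mut_k(f)\big),\qquad
\bm m^{\gamma_0}\triangleq\sum_k\pi_k\bm m_k^{\gamma_0}(\ft_k).\label{eq:margin}
\end{equation}
By \eqref{eq:limit}, learning is consistent under both states when both network margins are positive. Following~\cite{hu1}, for $\delta\geq0$ we study
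\begin{equation}
\boxed{P_{c,\delta}\triangleq\P\big(\bm m^{+1}>\delta,\ \bm m^{-1}>\delta\big)}
\end{equation}
The probability of consistent learning in \eqref{eq:old} is $P_c=P_{c,0}$. The setting of~\cite{bvms} corresponds to $\delta=\zeta=0$.

\section{Consistency of Social Machine Learning}
The guarantees involve the complexity of the classifiers and the amount of training data. Complexity is measured as in~\cite{bvms}:
\begin{equation}
\rho_k\triangleq\E\sup_{f\in\F_k}\Big|\frac1{N_k}\sum_{n=1}^{N_k}\bm r_nf(\hti_{k,n})\Big|,\qquad \rho\triangleq\sum_k\pi_k\rho_k .
\end{equation}
As there, we write $\Nmax=\max_kN_k$, $\alpha_k=\Nmax/N_k$ and $\alpha=\sum_k\pi_k\alpha_k$.

To measure the amount of data, partition the agents into groups $\mathcal K_1,\dots,\mathcal K_J$ such that the training data of different groups are mutually independent. Within a group, any dependence across agents is allowed. The \emph{effective sample size} is
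\begin{equation}
\Neff\triangleq\Big(\max_{1\le j\le J}\sum_{k\in\mathcal K_j}\frac{\pi_k}{N_k}\Big)^{-1}\ \geq\ \frac{\Nmax}{\alpha}.\label{eq:neff}
\end{equation}
The choice $J=1$ is always admissible, so the partition is not an additional assumption. We call the network \emph{balanced} if $N_k=N$ for all $k$ and every group has Perron mass $1/J$. In that case $\Neff=JN$.

\subsection{Learning Consistency}
\begin{theorem}[\textbf{SML Consistency up to the Exact Threshold}]\label{th:main}
Let $|f|\leq\beta$ for all $f\in\F_k$ and all $k$. If
\begin{equation}
\Delta\triangleq\phi(4\rho+\delta)-\ropt-\zeta>0,
\end{equation}
then
\begin{equation}
P_{c,\delta}\geq1-2\exp\left\{-\frac{2\,\Neff\,\Delta^2}{9\,\beta\min(\beta,7)}\right\}.\label{eq:main}
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

Theorem~\ref{th:main} improves both the range and the exponent of \eqref{eq:old}. For $\delta=\zeta=0$, its condition reads
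\begin{equation}
\boxed{\rho<\rho^\star\triangleq\frac14\log\frac1{e^{\ropt}-1}}\label{eq:star}
\end{equation}
We always have $\rho^\star\geq5\Eo$. Moreover, $\rho^\star\to\infty$ as $\ropt\to0$, whereas $\Eo$ stays below $0.071$. Whenever \eqref{eq:old} applies, the exponent in \eqref{eq:main} is larger by a factor of at least $\frac{16}9\alpha\max(1,\beta/7)$. A balanced network gains a further factor $J$. These comparisons are verified in Appendix~\ref{ap:compare}.

The enlarged range carries over to the losses considered in~\cite{hu1,hu2}.

\begin{proposition}[\textbf{General Convex Losses}]\label{pr:loss}
Replace $\phi$ in the risks by a convex, nonincreasing, $L_\Phi$-Lipschitz loss $\Phi\geq0$, and let $|f|\le\beta$ for all $f\in\F_k$ and all $k$. Let $a\in\mathbb R$ and let $-s$ be a subgradient of $\Phi$ at $a$. If
$\Delta_a\triangleq\Phi(a)+s(a-4\rho-\delta)-\ropt-\zeta>0$, then
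\begin{equation}
P_{c,\delta}\geq1-2\exp\left\{-\frac{2\Neff\Delta_a^2}{\big(\Phi(-\beta)-\Phi(\beta)+4s\beta\big)^2}\right\}.\label{eq:loss}
\end{equation}
In particular, the choice $a=4\rho+\delta$ gives an exponential bound whenever $\Phi(4\rho+\delta)>\ropt+\zeta$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

\subsection{Exponents Linear in the Risk Gap}
The exponent in \eqref{eq:main} is still quadratic in $\G$. Section~\ref{sec:conv} shows that this is unavoidable for general classes, because the best model may be very confident and yet barely better than guessing. This obstacle disappears if the class allows an agent to lower its confidence.

We call $\F_k$ \emph{star-shaped} if $tf\in\F_k$ for all $f\in\F_k$ and $t\in[0,1]$. Norm-constrained linear models and multilayer perceptrons, the two examples in~\cite{bvms}, are star-shaped because their last layer can be scaled down. For $c>0$ we use the offset Rademacher complexity~\cite{lrs}
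\begin{equation}
\roff_k(\F_k,c)\triangleq\E\sup_{f\in\F_k}\frac1{N_k}\sum_{n=1}^{N_k}\Big[\bm r_nf(\hti_{k,n})-cf^2(\hti_{k,n})\Big],\qquad
\roff(\F,c)\triangleq\sum_k\pi_k\roff_k(\F_k,c).
\end{equation}
Clearly $\roff(\F,c)\leq\rho$.

\begin{theorem}[\textbf{Fast SML Consistency}]\label{th:fast}
Let every $\F_k$ be star-shaped, with $|f|\leq\beta$ for all $f\in\F_k$, and let $c=1/(12(4+\beta))$. Then
\begin{equation}
P_{c,\delta}\geq1-2\exp\left\{-\frac{\Neff}{11(4+\beta)^2}\Big(\G-4\roff(\F,c)-\delta-2\zeta\Big)\right\}.\label{eq:fast}
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:fast}.\end{IEEEproof}

Take $\delta=\zeta=0$ and suppose that \eqref{eq:old} applies, so that $\rho<\G/8$. The exponent in \eqref{eq:fast} is then at least $\Neff\G/(22(4+\beta)^2)$, while the one in \eqref{eq:old} is at most $\Nmax\G^2/(8\alpha^2\beta^2)$.

For example, consider a balanced network with independent training sets ($J=K$), in which only one agent is informative and has gap $\G_1$. Then $\G=\G_1/K$. The earlier exponent is at most $N\G_1^2/(8\beta^2K^2)$. The new one is at least $N\G_1/(22(4+\beta)^2)$, which does not depend on $K$.

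A small change to the strategy removes both star-shapedness and boundedness. Consider the classes of scores
\begin{equation}
\mathcal V_k\triangleq\{\tanh(f/2):f\in\F_k\}.
\end{equation}
The score $\tanh(f/2)$ is the difference between the two posterior probabilities encoded by the logit $f$. Bounded substitutes for log-likelihood ratios are familiar from robust estimation~\cite{bbs}. In the \emph{bounded-score} strategy, agent $k$ selects $\widetilde{\bm v}_k\in\mathcal V_k$ minimizing, within tolerance $\zeta_k$,
\begin{equation}
\frac1{N_k}\sum_{n=1}^{N_k}\Big(\gti_{k,n}-\tfrac12v(\hti_{k,n})\Big)^2.\label{eq:ls}
\end{equation}
It then uses $\widetilde{\bm v}_k$ in place of $\ft_k$, both in the prediction phase and in \eqref{eq:margin}.

\begin{theorem}[\textbf{Consistency for Arbitrary Classes}]\label{th:free}
Let the $\F_k$ be arbitrary classes of real-valued functions, with logistic risk gap $\G>0$. The bounded-score strategy satisfies
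\begin{equation}
P_{c,\delta}\geq1-2\exp\left\{-\frac{\Neff}{224}\Big(\G-6\roff\big(\mathcal V,\tfrac1{48}\big)-\delta-\zeta\Big)\right\}.\label{eq:free}
\end{equation}
Moreover, $6\roff(\mathcal V,\frac1{48})\leq3\rho$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:fast}.\end{IEEEproof}

\subsection{Sample Complexity}
For parametric classes, the offset complexity decays as $1/N_k$, up to a possible logarithm. This leads to the following requirement on the training sets.

\begin{corollary}[\textbf{SML Sample Complexity}]\label{cor:sample}
Let $\delta=\zeta=0$ and $\G>0$. Suppose that the individual offset complexities in Theorem~\ref{th:fast} or Theorem~\ref{th:free} are at most $D_k/(cN_k)$, where $c$ is the offset used in that theorem. Put ${\sf D}\triangleq\sum_k\pi_k\alpha_kD_k$. Then $P_c\geq1-\varepsilon$ as soon as
\begin{equation}
\Nmax\geq\frac{C_1{\sf D}}{\G}\qquad\text{and}\qquad\Neff\geq\frac{C_2}{\G}\log\frac2\varepsilon .\label{eq:sample}
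\end{equation}
Here $(C_1,C_2)=(96(4+\beta),\,22(4+\beta)^2)$ for Theorem~\ref{th:fast}, and $(C_1,C_2)=(576,448)$ for Theorem~\ref{th:free}.
\end{corollary}
\begin{IEEEproof}
The network offset complexity is at most ${\sf D}/(c\Nmax)$. The first condition thus makes the complexity term in \eqref{eq:fast} or \eqref{eq:free} at most $\G/2$. The second then makes the exponent at least $\log(2/\varepsilon)$.
\end{IEEEproof}

Let us compare \eqref{eq:sample} with~\cite[Thm.~2]{bvms}, one parameter at a time.

\paragraph{Term $\G$} Both conditions scale as $1/\G$. The earlier requirement scales as $1/\G^2$.

\paragraph{Term $\beta$} The logit bound does not enter the constants of the bounded-score strategy.

\paragraph{Role of the network} In a balanced network, it suffices that $N$ be of order $\big({\sf D}+J^{-1}\log(2/\varepsilon)\big)/\G$. Each agent needs enough data for the complexity of the models, but the cost of high confidence is shared among the independent groups.

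\subsection{Linear and Neural Network Complexity}
We now compute $D_k$ for common classifiers, dropping the agent index. An $L$-layer perceptron computes $g^{(1)}=W_1h$ and $g^{(\ell)}=W_\ell\,\sigma(g^{(\ell-1)})$, and returns the logit $g^{(L)}_1-g^{(L)}_2$. We assume that $\|h\|_\infty\leq c_0$, that $\sigma$ is $L_\sigma$-Lipschitz with $\sigma(0)=0$, and that every row of every $W_\ell$ has $\ell_1$ norm at most $b$. The logits are then bounded by $\beta=2c_0b^LL_\sigma^{L-1}$. The following estimates are of a standard type (compare~\cite{lrs,krv}) and are included to make the constants explicit.

\begin{proposition}[\textbf{Offset Complexity of Parametric Classes}]\label{pr:dim}
The bound $\roff(\F,c)\leq D/(cN)$ holds with:
\begin{enumerate}
\item[(a)] $D=\log M+n_0/2$, if $\F$ lies in a union of $M$ linear spaces of dimension at most $n_0$;
\item[(b)] $D=n_w\log(3LN)$, if $\F$ is the above class of perceptrons with $n_w$ weights and $c\beta\leq1/4$.
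\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:dim}.\end{IEEEproof}

The offset in Theorem~\ref{th:fast} satisfies $c\beta\le1/4$. For very wide networks, one can instead use $\roff\leq\rho$ together with a norm-based bound on $\rho$.

\section{Converse Results}\label{sec:conv}
\subsection{Limits of the SML Strategy}
Fix a balanced network, exact minimization ($\zeta=0$), and numbers $\bar\rho>0$ and $0\leq\delta<d<\beta$. A \emph{problem} specifies the likelihoods, the classes, and a joint law of the training sets that is compatible with the partition. Let ${\sf Q}_N$ be the supremum of $1-P_{c,\delta}$ over all problems with $N$ samples per agent, logits bounded by $\beta$, complexity $\rho\leq\bar\rho$, and target risk $\ropt=\phi(d)$.

\begin{theorem}[\textbf{Converse to Theorem~\ref{th:main}}]\label{th:conv}
Let $\bar\Delta=\phi(4\bar\rho+\delta)-\ropt$.
\begin{enumerate}
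\item[(a)] If $\bar\Delta<0$, then ${\sf Q}_N\to1$ as $N\to\infty$.
\item[(b)] If $\bar\Delta>0$, then
\begin{equation}
\limsup_{N\to\infty}\frac{-\log{\sf Q}_N}{\Neff}\leq\frac{2\bar\Delta^2}{\beta\,(\ropt-\phi(\beta))}.\label{eq:conv}
\end{equation}
When $d\leq\min(1,\beta/2)$, the right-hand side is at most $46\bar\Delta^2/(\beta\min(\beta,7))$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:conv}.\end{IEEEproof}

Part (a) shows that the threshold \eqref{eq:star} cannot be enlarged for any $\ropt\in(0,\log2)$, and likewise for its version with a margin. Part (b) shows that, for $d\leq\min(1,\beta/2)$, Theorem~\ref{th:main} gives the worst-case exponent up to an absolute constant. This holds simultaneously in $\ropt$, $\bar\rho$, $\delta$, $\beta$ and $J$, all the way up to the threshold. Letting $\G\to0$ with $\delta=0$ and $\bar\rho=\G/8$ also shows that star-shapedness cannot be dropped from Theorem~\ref{th:fast}.

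\subsection{Limits of Arbitrary Procedures}
Now let a \emph{procedure} be any rule that guesses $\gamma_0$ from all training sets and all infinite prediction streams. We use the sparse linear class
\begin{equation}
\mathcal H_k=\{-1,+1\}^M,\qquad\F_k=\{h\mapsto t\,h(m):\ |t|\leq1,\ 1\le m\leq M\}.\label{eq:sparse}
\end{equation}

\begin{theorem}[\textbf{Minimax Lower Bound}]\label{th:minimax}
Consider a balanced network, $0<g\leq1/8$ and $0<\varepsilon\leq1/4$. Suppose that a procedure errs with probability at most $\varepsilon$, under either state, in every problem with classes \eqref{eq:sparse} and gap $\G\geq g$. Then
\begin{equation}
N\geq\frac1{8g}\max\left\{2\log\frac M{5J},\ \frac1J\log\frac1{4\varepsilon}\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:conv}.\end{IEEEproof}

The class \eqref{eq:sparse} is star-shaped, with $\beta=1$ and $D_k=\log M+1/2$. The same value of $D_k$ holds for its scores. Hence, for $M\geq25J^2$ and $\varepsilon\leq1/16$, Corollary~\ref{cor:sample} and Theorem~\ref{th:minimax} show that the optimal number of samples per agent is
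\begin{equation}
\boxed{N=\Theta\left(\frac{\log M+J^{-1}\log(1/\varepsilon)}{g}\right)}
\end{equation}
Both the original SML strategy and its bounded-score variant attain it.

\section{Concluding Remarks}
We identified the largest Rademacher complexity under which the SML strategy is guaranteed to be consistent, and the order of its worst-case exponent. For the classifiers commonly used with the strategy, the exponent is linear in the risk gap, and independent training sets multiply it by the number of agents. For sparse linear models, centralized processing can reduce the worst-case number of training samples by at most a constant factor.

Some questions remain open. The numerical constants in the exponents are not optimized, and we do not claim that the dependence on $\beta$ in Theorem~\ref{th:fast} is sharp. The exponent of Theorem~\ref{th:main} is matched only for balanced networks with $d\leq\min(1,\beta/2)$. The case of more than two hypotheses is not treated.

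\appendices

\section{Comparison with~\cite{bvms,hu1,hu2}}\label{ap:compare}
The threshold in \eqref{eq:old} is the positive solution of
\begin{equation}
8L_\Phi\,\Eo=\Phi(4\Eo+\delta)-\ropt-\zeta .\label{eq:Eold}
\end{equation}
In~\cite{bvms} one has $\Phi=\phi$, $L_\Phi=1$ and $\delta=\zeta=0$, so $\Eo\leq\G/8$. The largest value, reached at $\ropt=0$, is $\Eo\approx0.0703$.\footnote{We compare with the exact threshold derived in~\cite{bvms}. The linear fit $0.2812(1-\ropt/\log2)$ displayed there approximates $4\Eo$.}

\emph{Logistic loss.} If $\rho<\Eo$, then \eqref{eq:Eold} gives $\Delta\geq8\Eo$. By \eqref{eq:neff}, the ratio of the exponents in \eqref{eq:main} and \eqref{eq:old} is therefore at least
\[
\frac{16}9\cdot\frac{\alpha^2\Neff}{\Nmax}\cdot\frac{\beta}{\min(\beta,7)}\geq\frac{16}9\,\alpha\max(1,\beta/7).
\]
For $\delta=\zeta=0$ we have $\ropt=\phi(4\rho^\star)$. Since $|\phi'|\leq1/2$ on $[0,\infty)$, equation \eqref{eq:Eold} gives $8\Eo\leq2(\rho^\star-\Eo)$, that is, $\rho^\star\geq5\Eo$.

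\emph{General losses.} Let $\rho<\Eo$ and take $a=4\Eo+\delta$ in Proposition~\ref{pr:loss}. Since $0\le s\leq L_\Phi$,
\[
\Delta_a=8L_\Phi\Eo+4s(\Eo-\rho)\geq2(2L_\Phi+4s)(\Eo-\rho).
\]
Also $\Phi(-\beta)-\Phi(\beta)+4s\beta\leq(2L_\Phi+4s)\beta$. The exponent in \eqref{eq:loss} is thus at least $8\Neff(\Eo-\rho)^2/\beta^2$, which is at least $\alpha$ times the exponent in \eqref{eq:old}.

\section{Proofs of Proposition~\ref{pr:loss} and Theorem~\ref{th:main}}\label{ap:main}
The proofs of the guarantees follow a common plan. Lemma~\ref{lem:id} below bounds the margin of an agent in terms of the empirical risk of one fixed model and one supremum. Exponential moments of the supremum are controlled by Property~\ref{prop:std} or Lemma~\ref{lem:sup}, and Lemma~\ref{lem:net} combines the agents. These auxiliary results are collected in Appendix~\ref{ap:aux}. They are stated in terms of
\begin{equation}
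\Lambda_T(\bm Z)\triangleq T\log\E\,e^{\bm Z/T},\qquad T>0 .
\end{equation}

We use the following conventions. We fix $\gamma_0$, omit it from the margins, and bound $\P(\bm m\leq\delta)$. A union bound over the two states then gives the factor $2$. We write the proofs as if $\ropt_k$ were attained by some $f_k^o\in\F_k$. Otherwise, take a deterministic $f_k^o$ with $R_k(f_k^o)\leq\ropt_k+\eta$. This changes the moment bounds below by $O(\eta)$, and we let $\eta\to0$ at the end.

When one agent is under discussion, we write $N=N_k$ and $z=(h,\gamma)$. We denote by $P$ the expectation over one training example, and by $\PN$ the average over the training set. Set
\begin{equation}
u_f(z)\triangleq\gamma f(h),\qquad w_f(z)\triangleq\mathbf 1[\gamma=\gamma_0]\,\gamma f(h),
\end{equation}
and, for $\tau\geq0$ and $\kappa>0$,
\begin{equation}
\bm V_k(\tau)\triangleq\sup_{f\in\F_k}\big\{(\PN-P)w_f-\tau\PN|w_f|\big\},\qquad
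\bm W_k(\kappa)\triangleq\sup_{f\in\F_k}\big\{(\PN-P)w_f-\kappa\PN f^2\big\}.\label{eq:VW}
\end{equation}

\begin{lemma}[\textbf{Margin Identity}]\label{lem:id}
For every bounded $f$ and every training set,
\begin{equation}
\bm m_k(f)=\PN u_f-2(\PN-P)w_f .\label{eq:id}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $2\cdot\mathbf 1[\gamma=\gamma_0]=1+\gamma\gamma_0$, we have $2w_f=u_f+\gamma_0f$. Hence $2\PN w_f=\PN u_f+\gamma_0\mut_k(f)$. The labels are uniform, so $2Pw_f=\gamma_0\E_{L_k(\gamma_0)}f$. Subtracting the two equalities gives \eqref{eq:id}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:loss}]
Let $H=\Phi(a)+sa$. By convexity, $sx\geq H-\Phi(x)$ for all $x$. Averaging over the training set and using \eqref{eq:id} with $s\geq0$, we get
\[
s\,\bm m_k(\ft_k)\geq H-\Rt_k(\ft_k)-2s\bm V_k(0)\geq H-\zeta_k-\bm Z_k,\qquad\bm Z_k\triangleq\Rt_k(f_k^o)+2s\bm V_k(0).
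\]
The event $\bm m\leq\delta$ therefore implies
\[
\sum_k\pi_k\bm Z_k\geq H-s\delta-\zeta=\ropt+4s\rho+\Delta_a .
\]
Lemma~\ref{lem:sup}(a) gives $\E\bm Z_k\leq\ropt_k+4s\rho_k$. Changing one example changes $\bm Z_k$ by at most $B/N_k$, where $B=\Phi(-\beta)-\Phi(\beta)+4s\beta$. By Property~\ref{prop:std}(a),
\[
\Lambda_{T/N_k}(\bm Z_k)\leq\ropt_k+4s\rho_k+\frac{B^2}{8T}.
\]
Lemma~\ref{lem:net}, with $T=B^2/(4\Delta_a)$ and $x=\Delta_a/2$, yields $\P(\bm m\leq\delta)\leq\exp\{-2\Neff\Delta_a^2/B^2\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $a=4\rho+\delta\geq0$ and $s=-\phi'(a)=1/(1+e^a)\leq1/2$. Since $\phi(-\beta)-\phi(\beta)=\beta$, Proposition~\ref{pr:loss} gives the exponent $2\Neff\Delta^2/(9\beta^2)$. It remains to establish the exponent $2\Neff\Delta^2/(63\beta)$.

Let $H=\phi(a)+sa$, so that $\phi(x)+sx\geq H$ for all $x$. Taking $x=0$ shows $H\leq\log2$. We also have $\Delta\le\log 2$, $\ropt\leq\log2$, and $4s\rho\leq ae^{-a}\leq1/e$. Next, $\phi(x)\geq x_-$ and $s\leq1/2$ imply $\phi(x)+sx\geq s|x|$. With $\tau=\Delta/4<0.18$, a convex combination of the two lower bounds gives
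\[
sx\geq(1-2\tau)H+2\tau s|x|-\phi(x).
\]
Average this over the training set, and use \eqref{eq:id} and $|u_f|\geq|w_f|$. We obtain
\[
s\,\bm m_k(\ft_k)\geq(1-2\tau)H-\zeta_k-\bm Z_k,\qquad\bm Z_k\triangleq\Rt_k(f_k^o)+2s\bm V_k(\tau).
\]
Thus $\bm m\leq\delta$ implies
\begin{equation}
\sum_k\pi_k\bm Z_k\geq\ropt+4s\rho+\Delta-2\tau H .\label{eq:fail}
\end{equation}

We bound the two parts of $\bm Z_k$ separately. The function $X=\phi(u_{f_k^o})-\phi(\beta)$ takes values in $[0,\beta]$. For $T_1=3\beta/\Delta$, we have $X/T_1\leq\Delta/3<1/4$. Since $e^y\leq1+y+0.6y^2$ on $[0,1/4]$,
\[
\Lambda_{T_1/N_k}\big(\Rt_k(f_k^o)\big)=\phi(\beta)+T_1\log Pe^{X/T_1}\leq\phi(\beta)+\Big(1+\frac\Delta5\Big)PX\leq\Big(1+\frac\Delta5\Big)\ropt_k .
\]
For $T_2=10\beta/\Delta$, we have $T_2\geq(1+(1+\tau)^2)\beta/\tau$. Lemma~\ref{lem:sup}(a), Property~\ref{prop:lam}(a) and $2s\leq1$ then give
\[
\Lambda_{T_2/N_k}\big(2s\bm V_k(\tau)\big)\leq4s(1+\tau)\rho_k .
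\]
By Property~\ref{prop:lam}(b), with $T=13\beta/\Delta$,
\[
\Lambda_{T/N_k}(\bm Z_k)\leq b_k\triangleq(1+\Delta/5)\ropt_k+4s(1+\tau)\rho_k .
\]
The right-hand side of \eqref{eq:fail} exceeds $\sum_k\pi_kb_k$ by
\[
\Delta-2\tau H-4s\rho\tau-\frac{\Delta\ropt}5\geq\Delta\Big(1-\frac{\log2}2-\frac1{4e}-\frac{\log2}5\Big)\geq0.42\,\Delta .
\]
Lemma~\ref{lem:net} gives the exponent $0.42\,\Neff\Delta^2/(13\beta)$, and $0.42/13>2/63$.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{th:fast} and~\ref{th:free}}\label{ap:fast}
We keep the conventions of Appendix~\ref{ap:main} and write $\G_k=\log2-R_k(f_k^o)$. Both proofs use the identities
\begin{equation}
\log2-\phi(x)=\frac x2-\log\cosh\frac x2=\log\Big(1+\tanh\frac x2\Big).\label{eq:logistic}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fast}]
We first extract a quadratic offset from the loss. For $y\geq0$, the inequality $(2+y)^2\leq2+2e^{2y}$ gives $\tanh y\geq1-4/(2+y)^2$. Integrating, $\log\cosh y\geq y^2/(2+y)$. Hence
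\[
\log\cosh(x/2)\geq\kappa x^2\quad\text{for }|x|\leq\beta,\qquad\kappa\triangleq\frac1{2(4+\beta)} .
\]
By \eqref{eq:id} and \eqref{eq:logistic}, every $f\in\F_k$ satisfies
\[
\tfrac12\bm m_k(f)=\log2-\Rt_k(f)+\PN\log\cosh(f/2)-(\PN-P)w_f\geq\log2-\Rt_k(f)-\bm W_k(\kappa).
\]
Consequently,
\begin{equation}
\tfrac12\bm m_k(\ft_k)\geq-\zeta_k-\bm Z_k,\qquad\bm Z_k\triangleq\Rt_k(f_k^o)-\log2+\bm W_k(\kappa).\label{eq:Zfast}
\end{equation}

Next we bound the second moment of $f_k^o$. As $\F_k$ is star-shaped, we may replace $f_k^o$ by its best multiple $tf_k^o$ with $t\in[0,1]$. We can thus assume, even if $\ropt_k$ is not attained, that $t\mapsto R_k(tf_k^o)$ is minimized over $[0,1]$ at $t=1$. Its derivative at $t=1$ is then nonpositive. With $y=f_k^o/2$, this reads $P[\gamma y]\geq P[y\tanh y]$. Therefore
\begin{equation}
\G_k=P[\gamma y-\log\cosh y]\geq P[y\tanh y-\log\cosh y]\geq\tfrac12P\tanh^2y\geq\frac{P(f_k^o)^2}{2(4+\beta^2)} .\label{eq:bern}
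\end{equation}
For the second inequality, note that both integrands are even in $y$ and vanish at $0$. Their derivatives for $y\geq0$ are $y/\cosh^2y$ and $\tanh y/\cosh^2y$. The last inequality uses $\tanh^2y\geq y^2/(1+y^2)$, which follows from $|\sinh y|\geq|y|$.

The function $X=\phi(u_{f_k^o})-\log2$ has mean $-\G_k$ and satisfies $|X|\leq|f_k^o|\leq\beta$. With $T_1=8(4+\beta^2)\geq\beta$, Property~\ref{prop:lam}(c),(d) and \eqref{eq:bern} give
\[
\Lambda_{T_1/N_k}\big(\Rt_k(f_k^o)-\log2\big)\leq-\G_k+\frac{P(f_k^o)^2}{T_1}\leq-\frac34\G_k .
\]
Since $\kappa\beta\leq1/2$ and $\kappa/6=c$, Lemma~\ref{lem:sup}(b) gives $\Lambda_{T_2/N_k}(\bm W_k(\kappa))\leq3\roff_k(\F_k,c)$ with $T_2=24(4+\beta)$. Moreover, $T_1+T_2\leq T\triangleq8(4+\beta)^2$. It follows that
\[
\Lambda_{T/N_k}(\bm Z_k)\leq-\tfrac34\G_k+3\roff_k(\F_k,c).
\]
By \eqref{eq:Zfast}, the event $\bm m\leq\delta$ implies $\sum_k\pi_k\bm Z_k\geq-\delta/2-\zeta$. We may assume $\G-4\roff(\F,c)-\delta-2\zeta>0$, since otherwise \eqref{eq:fast} is trivial. Apply Lemma~\ref{lem:net} with
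\[
x=\tfrac34\G-3\roff(\F,c)-\tfrac12\delta-\zeta\geq\tfrac34\big(\G-4\roff(\F,c)-\delta-2\zeta\big).
\]
The claim follows because $3/32>1/11$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:free}]
Let $Y_v(z)=\gamma v(h)-v^2(h)/4$. The criterion \eqref{eq:ls} equals $1-\PN Y_v$. Define $\bm W_k$ as in \eqref{eq:VW} for the class $\mathcal V_k$, whose members are bounded by $1$. By \eqref{eq:id}, $\bm m_k(v)\geq\PN Y_v-2\bm W_k(1/8)$ for every $v\in\mathcal V_k$. With $v^o=\tanh(f_k^o/2)$, this gives
\[
\bm m_k(\widetilde{\bm v}_k)\geq-\zeta_k-\bm Z_k,\qquad\bm Z_k\triangleq-\PN Y_{v^o}+2\bm W_k(1/8).
\]
For $-1<y\leq1$, we have
\[
y-\log(1+y)=y^2\int_0^1\frac{t\,dt}{1+ty}\geq(1-\log2)y^2\geq0.3y^2 .
\]
Taking $y=\gamma v^o(h)$ and using \eqref{eq:logistic}, we obtain $PY_{v^o}\geq\G_k+P(v^o)^2/20$. Also $|Y_{v^o}|\leq\frac54|v^o|$. Property~\ref{prop:lam}(c),(d) then gives
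\[
\Lambda_{32/N_k}(-\PN Y_{v^o})\leq-\G_k-\Big(\frac1{20}-\frac{25}{512}\Big)P(v^o)^2\leq-\G_k .
\]
Lemma~\ref{lem:sup}(b) gives $\Lambda_{192/N_k}(2\bm W_k(1/8))\leq6\roff_k(\mathcal V_k,1/48)$. Hence
\[
\Lambda_{224/N_k}(\bm Z_k)\leq-\G_k+6\roff_k(\mathcal V_k,1/48).
\]
The event $\bm m\leq\delta$ implies $\sum_k\pi_k\bm Z_k\geq-\delta-\zeta$, so Lemma~\ref{lem:net} proves \eqref{eq:free}. Finally, drop the offset and apply Property~\ref{prop:std}(b) to the $\frac12$-Lipschitz map $x\mapsto\tanh(x/2)$. This gives $\roff_k(\mathcal V_k,1/48)\leq\rho_k/2$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:dim}}\label{ap:dim}
Condition on the features, and let $\bm r$ be the vector of signs.

(a) The vectors $(f(h_n))_{n\le N}$ lie in $M$ subspaces of $\mathbb R^N$, whose orthogonal projectors $\Pi_m$ have rank at most $n_0$. The maximum of $\langle\bm r,x\rangle-c\|x\|^2$ over the $m$-th subspace is $\|\Pi_m\bm r\|^2/(4c)$. For an independent standard Gaussian vector $\bm g$,
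\[
\E e^{\|\Pi_m\bm r\|^2/4}=\E e^{\langle\bm r,\Pi_m\bm g\rangle/\sqrt2}\leq\E e^{\|\Pi_m\bm g\|^2/4}\leq2^{n_0/2}.
\]
By Jensen's inequality, $\E\max_m\|\Pi_m\bm r\|^2/4\leq\log M+n_0/2$, as required.

(b) Equip matrices with the maximum row $\ell_1$ norm, and weight collections with the maximum of this norm over the layers. The admissible weights form a ball of radius $b$ in $\mathbb R^{n_w}$. By the volume bound, this ball contains a $b/(LN)$-net with at most $(3LN)^{n_w}$ points. Changing one layer by at most $b/(LN)$ within the ball changes the logit by at most $\beta/(LN)$. The net therefore approximates $\F$ uniformly within $\beta/N$.

For a fixed $x\in\mathbb R^N$, we have $\E\exp\{2c(\langle\bm r,x\rangle-c\|x\|^2)\}\leq1$. Applying Jensen's inequality to the maximum over the net and adding the approximation error, we get
\[
\roff(\F,c)\leq\frac{n_w\log(3LN)}{2cN}+\frac{\beta(1+2c\beta)}N .
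\]
If $c\beta\leq1/4$, the second term is at most $3/(8cN)$, which is smaller than the first.\hfill$\blacksquare$

\section{Proofs of Theorems~\ref{th:conv} and~\ref{th:minimax}}\label{ap:conv}
In both proofs, agents in the same group have identical likelihoods and hold the same training set.

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Under label $\gamma$, let the feature be $h=(\gamma,x)$, with $x$ uniform on $[0,1]$. Let $a,b$ satisfy $|b|<a\leq\beta$. For each finite $S\subset[0,1]$, define
\[
f_S(-1,x)=-a,\qquad f_S(+1,x)=\begin{cases}a,&x\in S,\\ b,&x\notin S.\end{cases}
\]
The class of every agent consists of all the $f_S$ and one further function $f^o$ with $|f^o|\leq\beta$, chosen below. We record three facts.

First, let $\bm I$ be the set of indices of the positive examples. The largest absolute sum of the $\bm r_n$ over a subset of $\bm I$ is $\frac12\big(|\bm I|+|\sum_{n\in\bm I}\bm r_n|\big)$. Each of the two fixed functions $f_\emptyset$ and $f^o$ contributes at most $\beta/\sqrt N$ to the Rademacher complexity. Since $\E|\bm I|=N/2$,
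\begin{equation}
\rho\leq\frac{a-b}4+\frac{3\beta}{\sqrt N}.\label{eq:rhoex}
\end{equation}
Second, by convexity,
\begin{equation}
R_k(f_S)=\tfrac12\big(\phi(a)+\phi(b)\big)\geq\phi\big(\tfrac{a+b}2\big).\label{eq:riskex}
\end{equation}
Third, the smallest empirical risk among the $f_S$ is $\phi(a)$. Thus, if $\Rt_k(f^o)>\phi(a)$, every empirical minimizer is some $f_S$. In that case
\begin{equation}
\bm m_k^{+1}(\ft_k)=b-a\bar{\bm\gamma}_k,\label{eq:marex}
\end{equation}
where $\bar{\bm\gamma}_k$ is the average training label. Indeed, a minimizing $f_S$ equals $a\gamma$ on every training example, and $S$ has measure zero.

(a) Here $4\bar\rho>d-\delta$. Take $a=d+\eta$ and $b=\delta-\eta$, with $\eta>0$ so small that $a\leq\beta$ and $a-b<4\bar\rho$. Let $f^o(\gamma,x)=\gamma d$. Since $(a+b)/2<d$, \eqref{eq:riskex} shows that the target risk is $\phi(d)$. By \eqref{eq:rhoex}, $\rho\leq\bar\rho$ for large $N$. Moreover, $\Rt_k(f^o)=\phi(d)>\phi(a)$ for every training set. By \eqref{eq:marex}, $\bm m^{+1}\to b<\delta$ in probability, so $P_{c,\delta}\to0$.

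(b) Here $4\bar\rho+\delta<d$. Take $a=4\bar\rho+\delta-2\eta$ and $b=\delta-\eta$, with $0<\eta<\bar\rho$. Then $|b|<a<d$, and again $\rho\leq\bar\rho$ for large $N$. Define
\[
p=\frac{\phi(d)-\phi(\beta)}\beta,\qquad q=\frac{\phi(a)-\phi(\beta)}\beta,\qquad\text{so that }0<p<q\leq\frac12 .
\]
Let $f^o(\gamma,x)=-\gamma\beta$ for $x\leq p$, and $f^o(\gamma,x)=\gamma\beta$ otherwise. Then $R_k(f^o)=\phi(\beta)+p\beta=\phi(d)$, which is the target risk by \eqref{eq:riskex}. Likewise, $\Rt_k(f^o)=\phi(\beta)+\widehat{\bm p}_k\beta$, where $\widehat{\bm p}_k$ is the fraction of examples with $x\leq p$. This fraction is independent of the labels.

If $\widehat{\bm p}_k>q$ and $\bar{\bm\gamma}_k\geq0$ in every group, then \eqref{eq:marex} gives $\bm m^{+1}\leq b<\delta$. Hence, for large $N$,
\[
{\sf Q}_N\geq\big[\tfrac12\P(\widehat{\bm p}_1>q)\big]^J .
\]
By Cram\'er's theorem for the binomial law, $-N^{-1}\log\P(\widehat{\bm p}_1>q)$ converges to
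\[
q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\leq\frac{(q-p)^2}{p(1-p)}\leq\frac{2(q-p)^2}p .
\]
As $\eta\to0$, we have $q-p\to\bar\Delta/\beta$, which proves \eqref{eq:conv}.

Finally, let $d\leq\min(1,\beta/2)$. It suffices to show $\phi(d)-\phi(\beta)\geq\min(\beta,7)/23$. For $\beta\leq2$,
\[
\phi(d)-\phi(\beta)\geq\beta\int_{1/2}^1\frac{dt}{1+e^{\beta t}}\geq\frac{\beta}{2(1+e^2)}>\frac\beta{23}.
\]
For $\beta\geq2$, we have $\phi(d)-\phi(\beta)\geq\phi(1)-\phi(\beta)$. The latter is concave and increasing in $\beta$. It exceeds $0.18>2/23$ at $\beta=2$ and $0.31>7/23$ at $\beta=7$, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:minimax}]
We give the prediction stream the same law in all instances, as in the reduction from goodness-of-fit testing in~\cite{gp}. We then use three standard facts~\cite[Ch.~2]{tsybakov}. The two error probabilities of any test between laws $Q$ and $Q'$ sum to at least $1-{\rm TV}(Q,Q')$. Moreover,
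\[
1-{\rm TV}(Q,Q')\geq\frac12\Big(\int\sqrt{dQ\,dQ'}\Big)^2,\qquad{\rm TV}(Q,Q')\leq\frac12\sqrt{\chi^2(Q\|Q')}.
\]

Let $\nu=\sqrt{8g}\leq1$, and let $U$ be uniform on $\{-1,+1\}^M$. For $\theta\in\Gamma$ and indices $m_1,\dots,m_J\in\{1,\dots,M\}$, give the agents of group $j$ the likelihoods
\[
L_k(h|\theta)=U(h),\qquad L_k(h|-\theta)=(1+\nu h(m_j))\,U(h).
\]
By \eqref{eq:logistic}, the model $f(h)=-\theta\nu h(m_j)$ satisfies
\[
\log2-R_k(f)=\nu^2/4-\log\cosh(\nu/2)\geq\nu^2/8=g ,
\]
so $\G\geq g$. Let the true state be $\theta$, and let the prediction streams be independent across agents. These streams are uniform in every instance. The procedure is therefore a randomized test of $\theta$ based on the $JN$ distinct training examples, with both error probabilities at most $\varepsilon$. Relative to the uniform law on features and labels, an example from group $j$ has density $1+\nu\mathbf 1[\gamma=-\theta]h(m_j)$.

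First fix the indices. The squared affinity between the laws of one example under $\theta=+1$ and $\theta=-1$ is
\[
\frac14\big(\sqrt{1+\nu}+\sqrt{1-\nu}\big)^2=\frac{1+\sqrt{1-\nu^2}}2\geq1-\frac{\nu^2}2\geq e^{-8g}.
\]
Hence $2\varepsilon\geq\frac12e^{-8gJN}$, which is the second bound in the theorem.

Now draw the indices independently and uniformly. Let $Q_\theta$ be the resulting mixture law of the training data, and let $Q_0$ be the uniform law. For fixed $\theta$, the product of the one-example densities with indices $m$ and $m'$ has mean $1+\frac{\nu^2}2\mathbf 1[m=m']$ under the uniform law. Therefore
\[
1+\chi^2(Q_\theta\|Q_0)=\Big(1+\frac{(1+4g)^N-1}M\Big)^J\leq\exp\Big\{\frac{Je^{4gN}}M\Big\}.
\]
Suppose that $4gN<\log(M/(5J))$. Then $\chi^2(Q_\theta\|Q_0)\leq e^{1/5}-1<1/4$ for both values of $\theta$. The triangle inequality gives ${\rm TV}(Q_{+1},Q_{-1})<1/2$. This forces $2\varepsilon>1/2$, a contradiction.
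\end{IEEEproof}

\section{Auxiliary Results}\label{ap:aux}
We begin with two published inequalities and the elementary rules for $\Lambda_T$.

\begin{property}[\textbf{Standard Inequalities}]\label{prop:std}\leavevmode
\begin{enumerate}
\item[(a)] Bounded differences~\cite{mcdiarmid}. Let $\bm Z$ be a function of $N$ independent variables that changes by at most $B/N$ when one variable is changed. Then $\log\E e^{t(\bm Z-\E\bm Z)}\leq t^2B^2/(8N)$ for all $t>0$.
\item[(b)] Contraction~\cite{meir}. Let $x_n(f)$, $y_n(f)$ and $b_f$ be real numbers such that $|x_n(f)-x_n(f')|\leq|y_n(f)-y_n(f')|$ for all $n,f,f'$. Then
\[
\E\sup_f\Big\{b_f+\sum_n\bm r_nx_n(f)\Big\}\leq\E\sup_f\Big\{b_f+\sum_n\bm r_ny_n(f)\Big\}.
\]
\end{enumerate}
\end{property}

\begin{property}[\textbf{Rules for $\Lambda_T$}]\label{prop:lam}
For bounded random variables, the following hold.
\begin{enumerate}
\item[(a)] $\Lambda_T(\bm Z)$ is nonincreasing in $T$, and $\Lambda_{tT}(t\bm Z)=t\Lambda_T(\bm Z)$ for $t>0$.
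\item[(b)] $\Lambda_{T_1+T_2}(\bm Z_1+\bm Z_2)\leq\Lambda_{T_1}(\bm Z_1)+\Lambda_{T_2}(\bm Z_2)$.
\item[(c)] $\Lambda_T$ is additive over independent variables. In particular, $\Lambda_{T/N}(\PN X)=T\log Pe^{X/T}$.
\item[(d)] If $\bm Z\leq T$, then $\Lambda_T(\bm Z)\leq\E\bm Z+\E\bm Z^2/T$.
\end{enumerate}
\end{property}
Item (a) follows from Jensen's inequality, (b) is H\"older's inequality, (c) is immediate, and (d) follows from $e^y\leq1+y+y^2$ for $y\leq1$.

\begin{lemma}[\textbf{Combination over the Network}]\label{lem:net}
For each $k$, let $\bm Z_k$ be a bounded function of the training set of agent $k$, with $\Lambda_{T/N_k}(\bm Z_k)\leq b_k$. Then, for every real $x$,
\[
\P\Big(\sum_k\pi_k\bm Z_k\geq\sum_k\pi_kb_k+x\Big)\leq e^{-\Neff x/T}.
\]
\end{lemma}
\begin{IEEEproof}
By Property~\ref{prop:lam}(a), $\Lambda_{T\pi_k/N_k}(\pi_k\bm Z_k)\leq\pi_kb_k$. Within each group, the parameters $T\pi_k/N_k$ sum to at most $T/\Neff$. Property~\ref{prop:lam}(a),(b) then gives
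\[
\Lambda_{T/\Neff}\Big(\sum_{k\in\mathcal K_j}\pi_k\bm Z_k\Big)\leq\sum_{k\in\mathcal K_j}\pi_kb_k .
\]
Add over the independent groups using Property~\ref{prop:lam}(c), and apply Markov's inequality.
\end{IEEEproof}

The next lemma is a form of the infimum-convolution inequalities in~\cite{maurey,samson}. The function $2-e^{-x}$ in its proof is borrowed from Talagrand's convex distance argument~\cite{talagrand}. We prove the form that we need.

\begin{lemma}[\textbf{Exponential Moment of a Penalized Supremum}]\label{lem:conc}
Let the functions $q_f,A_f,B_f$ and the numbers $b_f$ be uniformly bounded. Suppose that, for some $T>0$ and all $f,z,z'$,
\begin{equation}
\big(q_f(z)-q_f(z')\big)_+^2\leq T\big[A_f(z)+B_f(z')\big].\label{eq:hyp}
\end{equation}
Then
\[
\Lambda_{T/N}\Big(\sup_f\big\{b_f+\PN(q_f-A_f)-PB_f\big\}\Big)\leq\E\sup_f\{b_f+\PN q_f\}.
\]
\end{lemma}
\begin{IEEEproof}
Put $a_f=q_f/T$ and $\bar a_f=(q_f-A_f-PB_f)/T$. After rescaling $b_f$, it suffices to show, for every bounded family $(b_f)$, that
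\begin{equation}
\log\E\exp\sup_f\Big\{b_f+\sum_{n=1}^N\bar a_f(\bm z_n)\Big\}\leq\E\sup_f\Big\{b_f+\sum_{n=1}^Na_f(\bm z_n)\Big\}.\label{eq:ind}
\end{equation}
Let $\xi(x)=x$ for $x\leq0$, and $\xi(x)=\log(2-e^{-x})$ for $x>0$. Then $e^{\xi(x)}+e^{\xi(-x)}=2$. For $x>0$, we have $\xi'(x)=1/(2e^x-1)$ and $\xi''(x)\geq-2$. Hence $0\leq\xi'\leq1$ and $\xi(x)\geq x-x_+^2$ on $\mathbb R$. In particular, $(x,y)\mapsto y+\xi(x-y)$ is nondecreasing in both arguments.

Consider $N=1$, and let $U(z)=\sup_f\{b_f+a_f(z)\}$. By \eqref{eq:hyp} and the properties of $\xi$,
\begin{align*}
b_f+a_f(z)-\frac{A_f(z)+B_f(z')}T&\leq b_f+a_f(z')+\xi\big(a_f(z)-a_f(z')\big)\\
&\leq U(z')+\xi\big(U(z)-U(z')\big).
\end{align*}
Average over $z'$ and take the supremum over $f$. For independent examples $\bm z,\bm z'$, Jensen's inequality gives
\[
\E\exp\sup_f\{b_f+\bar a_f(\bm z)\}\leq e^{PU}\,\E e^{\xi(U(\bm z)-U(\bm z'))}=e^{PU}.
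\]
The equality holds because $U(\bm z)-U(\bm z')$ has a symmetric law. This proves \eqref{eq:ind} for $N=1$.

For $N>1$, let $\bm Y=\sup_f\{b_f+a_f(\bm z_N)+\sum_{n<N}\bar a_f(\bm z_n)\}$. Write $\E_N$ and $\E_{<N}$ for expectation over the last example and over the others. Apply the case $N=1$ to $\bm z_N$, with the other examples fixed. This bounds the left-hand side of \eqref{eq:ind} by
\[
\log\E_{<N}\,e^{\E_N\bm Y}\leq\E_N\log\E_{<N}\,e^{\bm Y},
\]
where we used the convexity of $\bm Y\mapsto\log\E_{<N}e^{\bm Y}$. The induction hypothesis, with $b_f+a_f(\bm z_N)$ in place of $b_f$, finishes the proof.
\end{IEEEproof}

\begin{lemma}[\textbf{Bounds for the Two Suprema}]\label{lem:sup}
Let $|f|\leq\beta$ for all $f\in\F_k$.
\begin{enumerate}
\item[(a)] We have $\E\bm V_k(0)\leq2\rho_k$. For $\tau>0$ and $T=(1+(1+\tau)^2)\beta/\tau$, we have $\Lambda_{T/N}(\bm V_k(\tau))\leq2(1+\tau)\rho_k$.
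\item[(b)] If $\kappa\beta\leq1/2$ and $T=12/\kappa$, then $\Lambda_{T/N}(\bm W_k(\kappa))\leq3\roff_k(\F_k,\kappa/6)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We start with a symmetrization bound. Suppose that $|g_f(z)-g_{f'}(z)|\leq\ell\,|f(h)-f'(h)|$ for all $z,f,f'$, and let $t\geq0$. Then
\begin{equation}
\E\sup_f\big\{(\PN-P)g_f-t(\PN+P)f^2\big\}\leq2\,\E\sup_f\frac1N\sum_{n=1}^N\big[\ell\,\bm r_nf(\bm h_n)-tf^2(\bm h_n)\big].\label{eq:sym}
\end{equation}
Indeed, by Jensen's inequality, replacing $P$ with the average over an independent sample $(\bm z'_n)$ can only increase the left-hand side. Exchanging $\bm z_n$ and $\bm z_n'$ reverses the sign of $g_f(\bm z_n)-g_f(\bm z_n')$ and leaves the penalty unchanged. We may thus insert the signs $\bm r_n$, and bound the supremum by the sum of two identically distributed suprema. Property~\ref{prop:std}(b) then gives \eqref{eq:sym}.

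(a) Let $q_f=(w_f)_+-(1+\tau)(w_f)_-$. By \eqref{eq:sym} with $t=0$ and $\ell=1+\tau$,
\[
\E\sup_f(\PN-P)q_f\leq2(1+\tau)\rho_k .
\]
For $\tau=0$, this is the first claim. For $\tau>0$, take $A_f=\tau(w_f)_+$, $B_f=\tau(w_f)_-$ and $b_f=-Pq_f$. The penalized supremum in Lemma~\ref{lem:conc} is then exactly $\bm V_k(\tau)$. By the Cauchy--Schwarz inequality,
\[
\big(q_f(z)-q_f(z')\big)_+^2\leq\big[w_f(z)_++(1+\tau)w_f(z')_-\big]^2\leq\big(1+(1+\tau)^2\big)\beta\big[w_f(z)_++w_f(z')_-\big].
\]
So \eqref{eq:hyp} holds, and Lemma~\ref{lem:conc} gives the second claim.

(b) Take $q_f=w_f-\frac34\kappa f^2$, $A_f=B_f=\frac14\kappa f^2$ and $b_f=-Pw_f+\frac14\kappa Pf^2$. The penalized supremum in Lemma~\ref{lem:conc} is then exactly $\bm W_k(\kappa)$. Since $\kappa\beta\leq1/2$,
\[
\big(q_f(z)-q_f(z')\big)_+^2\leq\Big(|f(h)|+\frac{11}8|f(h')|\Big)^2\leq3\big(f^2(h)+f^2(h')\big),
\]
so \eqref{eq:hyp} holds with $T=12/\kappa$. Furthermore,
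\[
b_f+\PN q_f=(\PN-P)\Big[w_f-\frac\kappa2f^2\Big]-\frac\kappa4(\PN+P)f^2 .
\]
The function in brackets satisfies the Lipschitz condition with $\ell=3/2\geq1+\kappa\beta$. By \eqref{eq:sym} with $t=\kappa/4$, we get $\E\sup_f\{b_f+\PN q_f\}\leq3\roff_k(\F_k,\kappa/6)$. Lemma~\ref{lem:conc} completes the proof.
\end{IEEEproof}

\end{document}
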